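# A short convergence proof for the augmented Lagrangian trust region method of Wang and Yuan

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence of Wang and Yuan's augmented Lagrangian trust region method for equality constrained optimization. The algorithm and the assumptions are theirs: the problem functions have Lipschitz continuous derivatives, the iterates form an infinite bounded sequence, and the Hessian approximations are bounded. One decreasing sequence absorbs all changes of the multipliers and penalty parameters, and one trust region argument then serves both bounded and unbounded penalty parameters. We recover all of the original convergence results. When the penalty parameters are bounded, the proof shows that every accumulation point is a KKT point, where the original theorem provides one such point.

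**Keywords:** equality constraints; augmented Lagrangian function; trust region; penalty parameter; global convergence

**AMS Subject Classification:** 90C30; 65K05

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous first derivatives.

The augmented Lagrangian method goes back to Hestenes [7] and Powell [11]. In its usual form, as in Conn *et al.* [3], each iteration minimizes the augmented Lagrangian function to a prescribed accuracy. Niu and Yuan [9] replace this minimization by one trust region step on a quadratic model. Curtis *et al.* [5,6] study related methods with adaptive penalty updates. Wang and Yuan [13] combine the subproblem of [9] with a penalty test based on the predicted reduction, and prove that the resulting augmented Lagrangian trust region (ALTR) method is globally convergent. Variants have been proposed by Wang and Zhang [14], Kou *et al.* [8], and Costa and Grapiglia [4].

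The difficulty in the analysis is that the merit function may change after every accepted step. Wang and Yuan treat each possible behaviour separately. For unbounded penalty parameters, they show by summation by parts that the constraint violation converges, with a proof supplied by Powell. If the limit is positive, they prove stationarity along a subsequence and then extend it to the whole sequence. For bounded penalty parameters, they prove a second summability estimate, obtain feasibility along a subsequence, extend it to the whole sequence, and finally prove stationarity. We are not aware of a later simplification of this proof.

**Contributions.** Under the assumptions of [13], restated in Section 3, we replace these separate arguments by two lemmas that hold however the penalty parameters behave. Lemma 3.2 exhibits a decreasing sequence, which takes the place of both summability estimates. Lemma 3.3 shows that every accumulation point is approached by successful iterates at which the scaled gradient of the augmented Lagrangian tends to zero. It takes the place of all the arguments above that control trust region radii or pass from a subsequence to the whole sequence. The convergence theorems then follow in a few lines each, and no result of [13] is used. For bounded penalty parameters we obtain the stronger conclusion that all accumulation points are KKT points.

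The individual tools are known. Division of the merit function by the penalty parameter appears in Powell's proof of [13, Lemma 3.1] and in [5,6]. Shifting the objective to make a scaled penalty function monotone is used, for example, by Burke *et al.* [2]. Trapping the iterates in a ball is a classical trust region argument; see Shultz *et al.* [12] and [10, Chapter 4]. The proof of Theorem 3.5 below condenses the idea of [13, Theorem 3.3]. What we add is the inclusion of the multiplier threshold in the decreasing sequence, and the reduction of the case analysis to Lemma 3.3.

**Notations.** The norm $\|\cdot\|$ is Euclidean. We write $g=\nabla f$, $A$ for the Jacobian of $c$, and $P(x)$ for the orthogonal projector onto the null space of $A(x)$. The values of $f,c,g,A,P$ at the iterate $x_k$ are $f_k,c_k,g_k,A_k,P_k$.

**Organizations.** Section 2 recalls the algorithm, Section 3 proves its convergence, and Section 4 concludes.

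## 2. Algorithm description

We begin with the optimality conditions that occur in the theorems.

**Definition 2.1** A feasible point $x$ of (1) is a *Fritz-John point* if $\mu g(x)=A(x)^T\lambda$ for some nonzero pair $(\mu,\lambda)\in\mathbb R\times\mathbb R^m$. It is a *KKT point* if one can take $\mu=1$, that is, if $P(x)g(x)=0$.

The relaxed constant positive linear dependence (RCPLD) condition of Andreani *et al.* [1] has the following form for equality constraints.

**Definition 2.2** The *RCPLD condition* holds at a feasible point $x$ if $A$ has constant rank in a neighbourhood of $x$.

### 2.1 Trust region subproblems

The augmented Lagrangian function is

$$L(x;\lambda,\sigma)=f(x)-\lambda^Tc(x)+\frac\sigma2\|c(x)\|^2. \tag{2}$$

Given a multiplier $\lambda_k$, a penalty parameter $\sigma_k$ and a Hessian approximation $B_k$, iteration $k$ uses the model

$$q_k(d)=(g_k-A_k^T\lambda_k)^Td+\frac12d^TB_kd+\frac{\sigma_k}2\|c_k+A_kd\|^2. \tag{3}$$

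For a fixed $\bar\beta\in(0,1)$, the trial step $s_k$ satisfies $\|s_k\|\le\Delta_k$ and

$$\mathrm{Pred}_k:=q_k(0)-q_k(s_k)\ge\bar\beta\,[q_k(0)-q_k(d)]\quad\text{whenever }\|d\|\le\Delta_k. \tag{4}$$

Its acceptance depends on the ratio

$$\rho_k=\frac{L(x_k;\lambda_k,\sigma_k)-L(x_k+s_k;\lambda_k,\sigma_k)}{\mathrm{Pred}_k}. \tag{5}$$

### 2.2 Penalty parameters and multipliers

After an accepted step, the penalty parameter is doubled if

$$\mathrm{Pred}_k<\delta_k\sigma_k\min\{\Delta_k\|c_k\|,\|c_k\|^2\}, \tag{6}$$

and the multiplier is recomputed if

$$\|c_{k+1}\|\le R_k. \tag{7}$$

The positive thresholds $\delta_k$ and $R_k$ are reduced each time the corresponding test is met.

### 2.3 Algorithm framework

**Algorithm 1** (ALTR [13])

**Step 0.** Choose $\beta\in(0,1)$, $\theta>1$, $0<\eta<\eta_1<\frac12$ and a compact box in $\mathbb R^m$. Choose $x_0$, $B_0$, $\lambda_0$, $\sigma_0>1$, $\delta_0>0$ and $\Delta_0>0$. Set $R_0=\max\{\|c_0\|,1\}$ and $k=0$.

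**Step 1.** Stop if $c_k=0$ and $P_kg_k=0$.

**Step 2.** While $\nabla_xL(x_k;\lambda_k,\sigma_k)=0$ and $c_k\ne0$, replace $\sigma_k$ by $\theta\sigma_k$. Then compute $s_k$ and $\rho_k$.

**Step 3.** If $\rho_k<\eta$, set $\Delta_{k+1}=\|s_k\|/4$, keep $x_k$ and all other parameters, increase $k$ by one and go to Step 2.

**Step 4.** Set $x_{k+1}=x_k+s_k$. If (6) holds, set $\sigma_{k+1}=2\sigma_k$ and $\delta_{k+1}=\delta_k/4$; otherwise keep both values. If (7) holds, let $\lambda_{k+1}$ be the projection onto the box of a minimizer of $\|g_{k+1}-A_{k+1}^T\lambda\|$, and set $R_{k+1}=\beta R_k$; otherwise keep both values.

**Step 5.** Set

$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,1.5\|s_k\|\},&\rho_k\ge1-\eta_1,\\ \Delta_k,&\eta_1\le\rho_k<1-\eta_1,\\ \max\{0.5\Delta_k,0.75\|s_k\|\},&\eta\le\rho_k<\eta_1.\end{cases}$$

Generate $B_{k+1}$, increase $k$ by one and go to Step 1.

A stop in Step 1 returns a KKT point. If the loop in Step 2 never ends, then $\nabla_xL(x_k;\lambda_k,\sigma)$ vanishes for two values of $\sigma$. Subtraction gives $A_k^Tc_k=0$, so $x_k$ is an infeasible stationary point of $\|c\|^2$.

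From now on, $\sigma_k$ denotes the value on leaving this loop. The sequence $\{\sigma_k\}$ is nondecreasing, and $\{\lambda_k\}$ is bounded. We call the iterations in $\mathcal S=\{k:\rho_k\ge\eta\}$ *successful*.

## 3. Global convergence

As in [13], we suppose throughout this section that Algorithm 1 generates infinitely many iterates and that the following assumptions hold.

**AS.1** *The functions $f$ and $c$ have Lipschitz continuous first derivatives.*

**AS.2** *The sequences $\{x_k\}$ and $\{B_k\}$ are bounded.*

We work with the scaled quantities

$$\phi_k(x)=\frac{L(x;\lambda_k,\sigma_k)}{\sigma_k},\qquad \gamma_k=\|\nabla\phi_k(x_k)\|,\qquad p_k=\frac{\mathrm{Pred}_k}{\sigma_k}.$$

With $H_k=A_k^TA_k+B_k/\sigma_k$, we have

$$\nabla\phi_k(x)=A(x)^Tc(x)+\frac{g(x)-A(x)^T\lambda_k}{\sigma_k}, \tag{8}$$

$$\frac{q_k(d)-q_k(0)}{\sigma_k}=\nabla\phi_k(x_k)^Td+\frac12d^TH_kd. \tag{9}$$

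Note that $\gamma_k>0$. Otherwise Step 2 gives $c_k=0$, so (8) gives $g_k=A_k^T\lambda_k$, and Step 1 would have stopped the algorithm when this point was first reached. In particular, the loop in Step 2 is not entered after an unsuccessful iteration. Such an iteration therefore changes neither $x_k$ nor $\gamma_k$.

The radii are bounded, because $\Delta_{k+1}\le\max\{\Delta_k,1.5\|x_{k+1}-x_k\|\}$. Thus one closed ball contains all the points $x_k$ and $x_k+s_k$. By (8), the gradients $\nabla\phi_k$ have a common bound and a common Lipschitz constant on this ball. Fix $M\ge1$ that bounds this Lipschitz constant and all of

$$\Delta_k,\quad\gamma_k,\quad\|g_k\|,\quad\|c_k\|,\quad\|B_k\|,\quad\|H_k\|.$$

The first lemma collects the usual model estimates. Its first inequality also shows that $\mathrm{Pred}_k>0$ and $s_k\neq0$, so the ratios are defined and the radii stay positive.

**Lemma 3.1** *Under AS.1–AS.2, with $\kappa=\bar\beta/(2M^2)$, every iteration satisfies*

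$$\kappa\gamma_k^2\Delta_k\le p_k\le\gamma_k\Delta_k+M\Delta_k^2, \tag{10}$$

$$\kappa\|P_kg_k\|^2\Delta_k\le\mathrm{Pred}_k, \tag{11}$$

$$|\rho_k-1|\,p_k\le M\Delta_k^2. \tag{12}$$

*Proof* Let $u$ be a vector and $H$ a matrix, both of norm at most $M$. Then $d=-\Delta_ku/M^2$ satisfies $\|d\|\le\Delta_k$ and, as $\Delta_k\le M$,

$$-u^Td-\frac12d^THd\ge\frac{\Delta_k\|u\|^2}{M^2}-\frac{\Delta_k^2\|u\|^2}{2M^3}\ge\frac{\Delta_k\|u\|^2}{2M^2}.$$

For $(u,H)=(\nabla\phi_k(x_k),H_k)$, (4) and (9) give the lower bound in (10). For $(u,H)=(P_kg_k,B_k)$ we have $A_kd=0$ and $g_k^Td=u^Td$, so (3) and (4) give (11).

By (9) and Taylor's theorem, both $p_k$ and $\rho_kp_k=\phi_k(x_k)-\phi_k(x_k+s_k)$ lie within $\frac12M\Delta_k^2$ of $-\nabla\phi_k(x_k)^Ts_k$. This gives (12) and the upper bound in (10). ∎

The next lemma accounts for all changes of the merit function.

**Lemma 3.2** *Under AS.1–AS.2, $\sum_{k\in\mathcal S}p_k<\infty$. If $\sigma_k\to\infty$, then $\{\|c_k\|\}$ converges.*

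*Proof* Choose $C$ such that $|f_k-\lambda_k^Tc_k|\le C$ and $\|\lambda_{k+1}-\lambda_k\|\le(1-\beta)C$ for all $k$. The multiplier can change only when $\|c_{k+1}\|\le R_k$ and $R_{k+1}=\beta R_k$. Hence, for all $k$,

$$(\lambda_k-\lambda_{k+1})^Tc_{k+1}\le C(R_k-R_{k+1}). \tag{13}$$

Define

$$w_k=f_k-\lambda_k^Tc_k+C(1+R_k),\qquad V_k=\frac12\|c_k\|^2+\frac{w_k}{\sigma_k}.$$

The sequence $\{w_k\}$ is nonnegative and bounded. Using $\sigma_{k+1}\ge\sigma_k$ and then (13), we obtain

$$V_{k+1}\le\frac12\|c_{k+1}\|^2+\frac{w_{k+1}}{\sigma_k}\le\phi_k(x_{k+1})+\frac{C(1+R_k)}{\sigma_k}=V_k-[\phi_k(x_k)-\phi_k(x_{k+1})].$$

The last bracket is at least $\eta p_k$ for $k\in\mathcal S$, and is zero otherwise. Since $V_k\ge0$, the sequence $\{V_k\}$ converges and $\eta\sum_{k\in\mathcal S}p_k\le V_0$. If $\sigma_k\to\infty$, then $w_k/\sigma_k\to0$, so $\frac12\|c_k\|^2$ has the same limit as $V_k$. ∎

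We now give the only argument that follows the radii through accepted and rejected steps.

**Lemma 3.3** *Under AS.1–AS.2, for every accumulation point $\bar x$ of $\{x_k\}$ there is an infinite set $\mathcal K\subseteq\mathcal S$ along which $x_k\to\bar x$ and $\gamma_k\to0$.*

*Proof* It suffices to prove

$$\liminf_{k\to\infty}\,(\|x_k-\bar x\|+\gamma_k)=0. \tag{14}$$

Indeed, unsuccessful iterations change neither $x_k$ nor the positive number $\gamma_k$. So (14) forces $\mathcal S$ to be infinite, and each index $k$ can be replaced by the first successful index not smaller than $k$.

Suppose that (14) fails. Then there are $\varepsilon>0$ and $k_0$ such that $\gamma_k\ge\varepsilon$ whenever $k\ge k_0$ and $x_k$ lies in $U=\{x:\|x-\bar x\|<\varepsilon\}$. Let $\mathcal T=\{k\in\mathcal S:k\ge k_0,\ x_k\in U\}$. By (10) and Lemma 3.2, $\sum_{k\in\mathcal T}\Delta_k<\infty$. As $\bar x$ is an accumulation point, some $l\ge k_0$ satisfies

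$$\|x_l-\bar x\|+\sum_{k\in\mathcal T,\ k\ge l}\Delta_k<\varepsilon. \tag{15}$$

If $x_l,\dots,x_j\in U$, then every successful index in $[l,j]$ belongs to $\mathcal T$, and (15) gives $x_{j+1}\in U$. By induction, $x_k\in U$ for all $k\ge l$. Therefore $\gamma_k\ge\varepsilon$ for all $k\ge l$, and $\sum_{k\in\mathcal S}\Delta_k<\infty$.

Put $e_k=1.5\Delta_k$ for $k\in\mathcal S$ and $e_k=0$ otherwise. Then $e_k\to0$ and $\Delta_{k+1}\le\frac14\Delta_k+e_k$. Taking upper limits of the bounded radii gives $\Delta_k\to0$. By (10) and (12), for $k\ge l$,

$$|\rho_k-1|\le\frac{M\Delta_k}{\kappa\varepsilon^2}\to0.$$

Hence $\rho_k\ge\eta_1$, and so $\Delta_{k+1}\ge\Delta_k>0$, for all large $k$. This contradicts $\Delta_k\to0$. ∎

### 3.1 Convergence with unbounded penalty parameters

The first theorem contains Lemma 3.1 and Theorem 3.2 of [13].

**Theorem 3.4** *Let AS.1–AS.2 hold and $\sigma_k\to\infty$. Then $\lim_{k\to\infty}\|c_k\|$ exists, and every accumulation point of $\{x_k\}$ is a stationary (KKT) point of the problem $\min_x\|c(x)\|^2$.*

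*Proof* The limit exists by Lemma 3.2. Given an accumulation point $\bar x$, set $x=x_k$ in (8) and pass to the limit along the set $\mathcal K$ of Lemma 3.3. This gives $A(\bar x)^Tc(\bar x)=0$. ∎

The second theorem contains Theorem 3.3 of [13].

**Theorem 3.5** *Let AS.1–AS.2 hold and $\sigma_k\to\infty$. Then $\liminf_{k\to\infty}\|P_kg_k\|=0$. If also $\|c_k\|\to0$, then some accumulation point of $\{x_k\}$ is either a KKT point of (1) or a Fritz-John point at which the RCPLD condition fails.*

*Proof* Suppose that $\|P_kg_k\|\ge\varepsilon>0$ for all large $k$. Since $P_k\nabla_xL(x_k;\lambda_k,\sigma)=P_kg_k$ for every $\sigma$, the loop in Step 2 is eventually never entered. All later increases of $\sigma_k$ come from (6). There are infinitely many of them and each halves $\sigma_k\delta_k$, so $\sigma_k\delta_k\to0$. At each of these iterations, however, (11) and (6) give

$$\kappa\varepsilon^2\le\mathrm{Pred}_k/\Delta_k<M\sigma_k\delta_k,$$

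a contradiction.

Now let $\|c_k\|\to0$. Choose a subsequence along which $P_kg_k\to0$ and $x_k$ converges. Its limit $\bar x$ is feasible. If RCPLD fails at $\bar x$, then $\operatorname{rank}A(\bar x)<m$, because full row rank persists in a neighbourhood. Thus $\bar x$ is a Fritz-John point with $\mu=0$.

If RCPLD holds, select rows of $A$ that form a basis of its row space at $\bar x$, and call the resulting submatrix $\bar A(x)$. Near $\bar x$ these rows remain independent, so by constant rank they still span the row space. There $P=I-\bar A^T(\bar A\bar A^T)^{-1}\bar A$, with $P=I$ if the rank is zero. Hence $P$ is continuous at $\bar x$, and $P(\bar x)g(\bar x)=0$. ∎

### 3.2 Convergence with bounded penalty parameters

The last theorem contains Lemma 3.4 of [13] and strengthens Theorem 3.5 of [13]. It needs no constraint qualification.

**Theorem 3.6** *Let AS.1–AS.2 hold and let $\{\sigma_k\}$ be bounded. Then $\|c_k\|\to0$, and every accumulation point of $\{x_k\}$ is a KKT point of (1).*

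*Proof* The penalty parameter is increased only finitely often. So $\delta_k$ is eventually a constant $\delta>0$, and

$$p_k\ge\delta\min\{\Delta_k\|c_k\|,\|c_k\|^2\}\quad\text{for all large }k\in\mathcal S. \tag{16}$$

Let $\bar x$ be an accumulation point, and take all limits along the set $\mathcal K$ of Lemma 3.3. Lemma 3.2 gives $p_k\to0$. If $c(\bar x)\ne0$, then (16) forces $\Delta_k\to0$, so the minimum in (16) eventually equals its first term. By (10),

$$\delta\|c_k\|\le p_k/\Delta_k\le\gamma_k+M\Delta_k\to0,$$

a contradiction. Hence $c(\bar x)=0$, and (8) gives

$$\|g_k-A_k^T\lambda_k\|\le\sigma_k(\gamma_k+\|A_k^Tc_k\|)\to0.$$

Any accumulation point $\bar\lambda$ of the bounded sequence $\{\lambda_k\}_{k\in\mathcal K}$ therefore satisfies $g(\bar x)=A(\bar x)^T\bar\lambda$. Finally, $\{x_k\}$ is bounded and all its accumulation points are feasible, so $\|c_k\|\to0$ along the whole sequence. ∎

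The proof of [13, Lemma 3.4] applies the inequality in (16) at all large iterations, although the algorithm checks (6) only at successful ones. The argument above needs it only on $\mathcal S$.

## 4. Conclusions

We have proved the global convergence results of Wang and Yuan for the ALTR method, under their assumptions of Lipschitz continuous derivatives, an infinite bounded sequence of iterates, and bounded Hessian approximations. Beyond the usual model estimates, the proof rests on one decreasing sequence and one trapping argument, both shared by the cases of bounded and unbounded penalty parameters. In the bounded case it also shows that every accumulation point is a KKT point.
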